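# Maintenance Scheduling for Modular Systems over an Infinite Horizon: Beyond 1/ln 2 to the Optimal Value-Oracle Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the scheduling of cycle-limited components over an infinite horizon, where the cost of a maintenance action is a nondecreasing submodular function given by a value oracle. Levi, Magnanti, Muckstadt, Segev, and Zarybnisky obtained an approximation ratio of $1/\ln 2\approx1.4427$. We show that their lower bound cannot certify a smaller ratio, and develop two algorithms that improve on it by other means. The first has a ratio below $10/7\approx1.4286$. The second has ratio $\alpha^*+\varepsilon$ for any fixed $\varepsilon>0$, where $\alpha^*$ is an absolute constant, and we prove that every ratio below $\alpha^*$ requires exponentially many oracle queries. The constant is computable and satisfies $1<\alpha^*<10/7$, but we do not determine its numerical value. We also give an approximation scheme for dependency-tree costs, and prove NP-hardness for coverage costs.

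**Keywords:** approximation algorithms; maintenance scheduling; submodular costs; query complexity

## 1. INTRODUCTION

### 1.1. Maintenance in Modular Systems

Each component of an aircraft engine may be used for only a limited number of cycles between repairs. Reaching a component requires taking apart the modules around it, so it can pay to repair its neighbors early, while the engine is open. A maintenance schedule must weigh this shared work against the component life that early repairs discard. Levi et al. [10] formalized this tradeoff as the modular maintenance scheduling problem.

### 1.2. Cost Structure

Shared work is modeled by a nondecreasing submodular cost function. Two examples in [10] are defined on a rooted *dependency tree*, with nonnegative node costs and with the components as leaves. The *path-additive* cost of a set of components is the total cost of the union of their root paths. The *longest-path* cost is the cost of the most expensive of these paths.

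The main theorem of [10] (Theorem 6.4) states that, for any nondecreasing submodular cost, the best shifted power-of-two policy is within factor $1/\ln2$ of the optimal long run average cost. We know of no better earlier guarantee, either for general submodular costs or for general dependency trees.

### 1.3. Our Results

All of our results concern the infinite horizon model.

- **Limits of the lower bound.** In Section 4, we show that the optimum can exceed the lower bound of [10] by a factor approaching $1/\ln2$. A better guarantee must therefore use more information about optimal schedules.
- **Two-grid algorithm.** In Section 5, we give a deterministic polynomial-time algorithm with ratio $100/(101\ln2)<10/7$ for all nondecreasing submodular costs. It divides the components between two power-of-two grids by submodular minimization.
- **Type-merging algorithm.** In Section 6, we give a deterministic $(\alpha^*+\varepsilon)$-approximation that runs in polynomial time for fixed $\varepsilon$. The constant $\alpha^*$ is defined in Section 2. Any constant ratio below $\alpha^*$ needs exponentially many value queries, even with randomization, so this algorithm is optimal up to $\varepsilon$ in the value-oracle model.
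- **Dependency trees.** In Section 6.4, we obtain a polynomial-time approximation scheme for both dependency-tree models, when the tree is given.
- **Hardness.** In Appendix A, we prove that $\alpha^*>1$. We also prove NP-hardness, which was left open in [10], using explicitly given coverage costs.

## 2. THE MODULAR MAINTENANCE SCHEDULING PROBLEM

An instance $I=(\mathcal C,f,K)$ has components $\mathcal C=\{1,\dots,n\}$, positive integer cycle limits $f_1\le\dots\le f_n$, and a nondecreasing submodular function $K:2^{\mathcal C}\to\mathbb Q_+$ with $K(\emptyset)=0<K(\mathcal C)$. A schedule maintains a set $S_t$ in each period $t$. It is feasible if every $f_i$ consecutive periods include a maintenance of $i$. Its cost is $\limsup_T\frac1T\sum_{t\le T}K(S_t)$, and the minimum cost is denoted by $\mathrm{OPT}(I)$ or OPT. An algorithm accesses $K$ by value queries, and outputs a description from which $S_t$ can be computed efficiently.

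Feasible schedules are walks in a *state graph* whose $\prod_if_i$ nodes record the ages of the components. Thus OPT is the minimum mean cost of a simple cycle. In particular, some optimal schedule is periodic, and the lower limit of the average costs of any feasible schedule is at least OPT.

For a submodular $g$ with $g(\emptyset)=0$, the *Lovász extension* is
$$\hat g(x)=\int_0^\infty g(\{i:x_i>\theta\})\,d\theta,\qquad x\ge0 .$$
It is convex and positively homogeneous, and it is nondecreasing if $g$ is. The marginal values of $g$, taken in nonincreasing order of $x$, form a subgradient at $x$ [11].

**DEFINITION 2.1 (Refinement):** Let $I=(\mathcal C,f,K)$ and $I'=(\mathcal C',f',K')$ be instances, and let $\pi:\mathcal C'\to\mathcal C$ be a surjection with $f'_u=f_{\pi(u)}$. Let $w_u$ be positive rational weights that sum to one on each fiber $\pi^{-1}(i)$, and put $w(U)_i=\sum_{u\in U\cap\pi^{-1}(i)}w_u$. We call $I'$ a *refinement* of $I$ if, for all $S\subseteq\mathcal C$ and $U\subseteq\mathcal C'$,
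$$K'(\pi^{-1}(S))=K(S)\qquad\text{and}\qquad K'(U)\ge\hat K(w(U)).$$
The constant $\alpha^*$ is the supremum of $\mathrm{OPT}(I)/\mathrm{OPT}(I')$ over all such pairs.

Informally, $\alpha^*$ is the largest factor that can be saved by splitting components into separately scheduled pieces, when no set of pieces is priced below the Lovász extension.

## 3. LITERATURE REVIEW

### 3.1. Maintenance of Multicomponent Systems

Van Dijkhuizen and van Harten [20] studied frequency-constrained jobs with shared setups. Schulz and Telha [16] proved integer-factorization hardness for a hierarchical problem of this kind, and derived a first hardness result for the model of [10]. Bosman et al. [2] studied replenishment with fixed turnover times, whose average-cost version on trees is the path-additive model. They gave a 2-approximation on trees and a pseudopolynomial exact algorithm on paths.

### 3.2. Relation to Inventory Models

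The ratio $1/\ln2$ also arises in resource-constrained lot sizing [14, 19]. For resource-constrained joint replenishment with one common setup cost, Segev [17] went below it, using interleaved geometric grids among other devices. Two power-of-two grids appear earlier in pinwheel scheduling [3]. The use of two grids is therefore not new. What Section 5 adds is the cost-dependent assignment of components to grids, and its comparison with an arbitrary optimal schedule.

### 3.3. Relation to Optimal Approximation Ratios

Raghavendra [12] characterized the optimal ratios of constraint satisfaction problems without evaluating them, assuming the Unique Games Conjecture. The idea of merging variables with similar fractional values and solving the resulting small instance comes from Raghavendra and Steurer [13]. Our query lower bound uses a hidden random partition, as in [18], and is close in spirit to the symmetry gap method [21, 7]. Submodular functions defined by partial minimization are a standard device; see [6] for a recent use. We also use the shifting technique [1] and online gradient descent [22].

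## 4. PRELIMINARIES

### 4.1. The Lower Bound and Its Limits

Following [10], define
$$y_i=K(\{1,\dots,i\})-K(\{1,\dots,i-1\}),\qquad \mathrm{LB}=\sum_i y_i/f_i .$$
Let $N_s=\{i:f_i<s\}$ and $h(S)=K(S)-\sum_{i\in S}y_i$. The function $h$ is submodular and nonnegative, and it vanishes on every $N_s$.

Fix a periodic optimal schedule $(S_t)$. Let $d_i\ge1/f_i$ be its maintenance frequency for component $i$, and let $H$ be the average of $h(S_t)$. Then
$$\mathrm{OPT}-\mathrm{LB}=\sum_iy_i\Big(d_i-\frac1{f_i}\Big)+H\ge0. \tag{1}$$

The proof of the main theorem of [10] establishes the following.

**LEMMA 4.1 ([10, Section 6.3]):** A schedule of cost at most $\mathrm{LB}/\ln2$ can be computed in polynomial time.

No algorithm can do better relative to LB. This is a discrete counterpart of a theorem of de Bruijn and Erdős [5].

**LEMMA 4.2:** The supremum of $\mathrm{OPT}/\mathrm{LB}$ over all instances is $1/\ln2$.

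**PROOF:** Take $f_i=i$ and $K(S)=\max S$, so that $\mathrm{LB}\le1+\ln n$. We claim that, for $1\le L\le n+1$, any $L-1$ consecutive periods cost at least $L\log_2L-L+1$. This is trivial for $L=1$. Otherwise, one of these periods maintains component $L-1$ and costs at least $L-1$. It splits the others into runs of $L_1-1$ and $L_2-1$ periods, with $L_1+L_2=L$. By induction, the total is at least
$$1+L_1\log_2L_1+L_2\log_2L_2\ge1+L\log_2(L/2).$$
Hence $\mathrm{OPT}\ge\log_2n-1$. Lemma 4.1 gives the matching upper bound. □

### 4.2. Passing Between Continuous and Discrete Time

As observed in [10], maintenance may be scheduled at real times. If successive maintenance times of $i$ differ by at most the integer $f_i$, this remains true after all times are rounded up. Merging the actions that land in one period does not increase the cost.

Extend the fixed optimal schedule to all integer times, and translate it by a real number chosen uniformly from one full cycle. Let $X_i\subset\mathbb R$ be the resulting random set of maintenance times of $i$. A *gap* is an interval between consecutive points of $X_i$. Let $\xi_i^-(t)$ and $\xi_i^+(t)$ be the distances from $t$ to the nearest points of $X_i$ on its left and on its right. Let $\ell_i=\xi_i^-(0)+\xi_i^+(0)$ be the length of the gap containing 0. A gap contains 0 with probability proportional to its length, so $\mathbb E[1/\ell_i]=d_i$.

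### 4.3. Localizing the Excess Cost

For $0\le s\le s'$, define
$$h_{s,s'}(S)=h\big(N_s\cup(S\cap N_{s'})\big),$$
and let $H(s,s')$ be the average of $h_{s,s'}(S_t)$. The function $h_{s,s'}$ is submodular, nonnegative, and zero on $\emptyset$. Its value on a union or an intersection of sets is therefore at most the sum of its values on those sets.

**LEMMA 4.3:**

(a) Enlarging the window $[s,s')$ does not decrease $h_{s,s'}$.

(b) For $0<\beta<\beta'$, we have $\int_0^\infty H(\beta q,\beta'q)\,dq/q\le H\ln(\beta'/\beta)$.

(c) If $V$ is the set of components $i$ for which $X_i$ meets a fixed interval of length $\theta$, then $\mathbb E\,h_{s,s'}(V)\le\theta H(s,s')$.

**PROOF:** Let $s\le s'\le s''$. Submodularity of $h$, applied to $N_s\cup(S\cap N_{s''})$ and $N_{s'}$, gives
$$h_{s,s''}(S)\ge h_{s,s'}(S)+h_{s',s''}(S).$$
This proves (a). Since $h_{0,\infty}=h$, it also shows that the values $H(\cdot,\cdot)$ of disjoint windows sum to at most $H$. With $\gamma=\beta'/\beta$, the integral in (b) equals
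$$\int_1^\gamma\sum_{k\in\mathbb Z}H(\beta\gamma^kq,\beta\gamma^{k+1}q)\,\frac{dq}q\le H\ln\gamma .$$
For (c), $V$ is the union of the actions in the interval. The expected sum of their $h_{s,s'}$-values is $\theta H(s,s')$. □

**LEMMA 4.4:** Let $g$ be nonnegative and submodular, with $g(\emptyset)=0$. For nonnegative vectors $\xi,\xi'$ and $c>0$,
$$\int_0^c g(\{\xi+\xi'<\theta\})\,d\theta\le\int_0^c\big[g(\{\xi<\theta\})+g(\{\xi'<\theta\})\big]\,d\theta .$$
Replacing $<$ by $\le$ changes neither side.

**PROOF:** Put $x=(c-\xi)^+$ and $x'=(c-\xi')^+$. For $0<\theta<c$, we have $\{\xi+\xi'<\theta\}=\{x+x'>2c-\theta\}$. Since $g\ge0$, the left side is at most $\hat g(x+x')\le\hat g(x)+\hat g(x')$, which is the right side. Strictness matters for only finitely many $\theta$. □

## 5. THE TWO-GRID ALGORITHM

### 5.1. Some Intuition

When OPT is well above LB, Lemma 4.1 already gives a better ratio. Otherwise, both terms on the right of (1) are small. Components whose gap lengths have a ratio strictly between 1 and 2 are often maintained apart, and a small $H$ means that keeping them apart is cheap. We exploit this by placing such components on different grids, which shortens their cycles less than a single grid would.

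### 5.2. Two-Grid Policies

For $\delta>0$ and $k\in\mathbb Z$, let $\lambda_{2k}=\delta2^k$ and $\lambda_{2k+1}=\frac32\delta2^k$, so that $\lambda_{j+2}=2\lambda_j$. The *class* of $i$ is the integer $J(i)$ with $\lambda_{J(i)}\le f_i<\lambda_{J(i)+1}$.

A policy is specified by $\delta$ and a set $Z\subseteq\mathcal C$. Let $j(i)$ be the odd member of $\{J(i)-1,J(i)\}$ if $i\in Z$, and the even member otherwise. Component $i$ is maintained at all multiples of $\lambda_{j(i)}\le f_i$. Define
$$M_j=\{i:j(i)=j\text{ or }j(i)\le j-2\},\qquad c_j=\frac1{\lambda_{j-1}}-\frac1{\lambda_j},\qquad\Psi_\delta(Z)=\sum_{j\in\mathbb Z}c_jK(M_j).$$

**LEMMA 5.1:** The policy costs at most $\Psi_\delta(Z)$. A pair attaining $\Psi^*=\min_{\delta,Z}\Psi_\delta(Z)$ can be found by $2n$ submodular minimizations.

**PROOF:** Every positive maintenance time has the form $\delta2^kv$ with $v$ odd. If $3\nmid v$, the maintained components have even indices $j(i)\le2k$, so they lie in $M_{2k}$. Such times have density $1/(3\delta2^k)=c_{2k}$. If $3\mid v$, the odd indices up to $2k+3$ are maintained as well, and all maintained components lie in $M_{2k+3}$. Such times have density $1/(6\delta2^k)=c_{2k+3}$. This proves the cost bound.

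Put $Z_j=Z$ for odd $j$, and $Z_j=\mathcal C\setminus Z$ for even $j$. Then
$$M_j=N_{\lambda_{j-1}}\cup(Z_j\cap N_{\lambda_{j+2}}), \tag{2}$$
so $\Psi_\delta$ is submodular in $Z$. At most $3n$ indices $j$ are within one of some class. On each run of the remaining indices, $M_j$ is constant and the $c_j$ telescope. Hence $\Psi_\delta$ can be evaluated efficiently, and minimized in strongly polynomial time [15].

Finally, increasing $\delta$ until $\lambda_{J(i)}=f_i$ for some $i$ preserves the classes and does not increase $\Psi_\delta(Z)$. Doubling $\delta$ only renumbers the grid. It therefore suffices to try $\delta\in\{f_i,\,2f_i/3:i\in\mathcal C\}$. □

### 5.3. Algorithm and Analysis

The algorithm returns a two-grid policy attaining $\Psi^*$ if $\Psi^*<\mathrm{LB}/\ln2$. Otherwise, it returns the schedule of Lemma 4.1. We bound $\Psi^*$ by extracting a fractional grid assignment from the optimal schedule.

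#### 5.3.1. Detecting Gap Lengths

Let $\rho\in\{2/3,3/4\}$, $b>0$, and $a=\rho b$. For $a<q<b$, define the random sets
$$\begin{aligned}
A_q&=\{i:\xi_i^-(0)+\xi_i^+(q)<b-q\},\\
B_q&=\{i:\xi_i^+(0)+\xi_i^-(q)\le q-a\},\\
D&=\{i:X_i\text{ meets both }(0,\tfrac{b-a}2)\text{ and }(\tfrac{a+b}2,b)\}.
\end{aligned}$$
Membership of $i$ in any of them exhibits two points of $X_i$ whose distance lies in $[a,b)$. Set
$$x_i=\frac{b^2}{(1-\rho)^2}\int_a^b\Big[2\rho^2\Pr(i\in A_q)+\rho(1+\rho^2)\Pr(i\in B_q)\Big]\frac{dq}{q^3}+\frac{2a}{b-a}\Pr(i\in D).$$
Call $s\in X_i$ *active* if $X_i$ meets $[s+a,s+b)$. Let $n_i(b)$ be the number of active points per unit time.

**LEMMA 5.2:** $\Pr(a\le\ell_i<b)\le x_i\le\frac{81}{32}\,b\,n_i(b)$.

**PROOF:** For $r=a+u(b-a)$ with $u\in[0,1]$, direct integration gives
$$\psi_A(r):=\frac{2\rho^2b^2}{(1-\rho)^2}\int_a^r\frac{r-q}{q^3}\,dq=\frac{b^2u^2}r,$$
$$\psi_B(r):=\frac{\rho(1+\rho^2)b^2}{(1-\rho)^2}\int_r^b\frac{q-r}{q^3}\,dq=\frac{\rho(1+\rho^2)b^2(1-u)^2}{2r}.$$

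Membership in $A_q$, $B_q$, or $D$ requires an active point in $(q-b,0]$, $[0,q-a]$, or $(0,\frac{b-a}2)$, respectively. Therefore
$$x_i\le\big(\psi_A(b)+\psi_B(a)+a\big)n_i(b)=\Big(1+\frac{(1+\rho)^2}2\Big)b\,n_i(b)\le\frac{81}{32}\,b\,n_i(b).$$

For the other inequality, consider a gap of length $r\in[a,b)$. It places $i$ in $A_q$ when it contains $[0,q]$, in $B_q$ when it lies inside $[0,q]$, and in $D$ when its endpoints lie in the two defining intervals. The corresponding sets of positions have measures $(r-q)^+$, $(q-r)^+$, and $(b-a)\min\{u,1-u\}$. Since $b<2a$, no two such gaps satisfy the same condition simultaneously. The positions in which the gap contains 0 have measure $r$. It thus suffices to prove that
$$\psi_A(r)+\psi_B(r)+2a\min\{u,1-u\}-r\ge0 .$$
Write $v=r/b=u+\rho(1-u)$. After multiplication by $r/b^2$, the left side becomes
$$\tfrac12\rho(1-\rho)^2(1-u)^2+2\rho\big[v\min\{u,1-u\}-u(1-u)\big].$$
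For $u\ge1/2$, this is nonnegative because $v\ge u$. For $u\le1/2$, it equals $2\rho\,[u-\frac12(1-\rho)(1-u)]^2$. □

#### 5.3.2. A Fractional Assignment

Define the vector $m^{a,b}$ by
$$m_i^{a,b}=\begin{cases}
1,&f_i<b/2,\\
\min\{1,\ x_i+\Pr(\ell_i<b/2)\},&b/2\le f_i<b,\\
\min\{1,\ x_i\},&b\le f_i<2a,\\
0,&f_i\ge2a .
\end{cases}$$
Let $\omega_{2/3}=1/2$ and $\omega_{3/4}=2/3$.

**LEMMA 5.3:**
$$\Psi^*\ln2\le\sum_\rho\omega_\rho\int_0^\infty\hat K(m^{\rho b,b})\,\frac{db}{b^2}.$$

**PROOF:** Fix $\delta$ and write $m^j=m^{\lambda_j,\lambda_{j+1}}$. Consider a component $i$ of class $J$, and let $p=\Pr(\lambda_{J-1}\le\ell_i<\lambda_J)$. Since $\ell_i\le f_i<\lambda_{J+1}$, Lemma 5.2 and the definition of $m$ give
$$m_i^J\ge1-p,\qquad m_i^{J-1}\ge p,\qquad m_i^{J+1}\ge\Pr(\ell_i<\lambda_J)\ge p.$$
Hence $m_i^{J\pm1}\ge1-m_i^J$.

Set $z_i=m_i^J$ if $J$ is odd, and $z_i=1-m_i^J$ if $J$ is even. Choose $Z=\{z>\theta\}$, with $\theta$ uniform on $(0,1)$. By (2), $\mathbb E\,K(M_j)=\hat K(v)$, where

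- $v_i=1$ if $J(i)\le j-2$, and $v_i=0$ if $J(i)\ge j+2$;
- $v_i=m_i^{J(i)}$ if $J(i)=j$;
- $v_i=1-m_i^{J(i)}$ if $J(i)=j\pm1$.

Thus $v\le m^j$, and $\Psi^*\le\sum_jc_j\hat K(m^j)$.

With $b=\lambda_{j+1}$, we have $\lambda_j=\rho b$ and $c_j=\omega_\rho/b$, where $\rho=2/3$ for even $j$ and $\rho=3/4$ for odd $j$. Now take $\log_2\delta$ uniform on $[0,1)$. In expectation, the sum over each parity becomes an integral against $db/(b\ln2)$. □

Since $\hat K(m)=y\cdot m+\hat h(m)$, this bound has two parts. The next two lemmas relate them to the two terms in (1).

#### 5.3.3. Bounding the Residual Costs

**LEMMA 5.4:** For every component $i$,
$$\sum_\rho\omega_\rho\int_0^\infty m_i^{\rho b,b}\,\frac{db}{b^2}\le\frac{11}{12f_i}+8\Big(d_i-\frac1{f_i}\Big).$$

**PROOF:** Rescale time so that $f_i=1$. The integrand vanishes for $b\le1/(2\rho)$. On $(1,1/\rho]\cup(2,\infty)$, we use $m_i\le1$. These ranges contribute at most $\sum_\rho\omega_\rho(\frac32-\rho)=\frac{11}{12}$.

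It remains to consider $R_1=(1/(2\rho),1]\subseteq(2/3,1]$ and $R_2=(1/\rho,2]\subseteq(4/3,2]$. For each $\rho$, the term $\Pr(\ell_i<b/2)$ contributes at most
$$\mathbb E\int_{2\ell_i}^2\frac{db}{b^2}=\frac{d_i-1}2 .$$
By Lemma 5.2, the term $x_i$ contributes at most $\frac{81}{32}\int_{R_1\cup R_2}n_i(b)\,db/b$.

Let $r,r'\le1$ be the lengths of the two gaps following a point $s$. If $s$ is active for $b\in R_1$, then $r<b$. If it is active for $b\in R_2$, then $a>1\ge r$, and hence $r+r'<b$. By convexity of $-\ln r$,
$$\int_{2/3}^1\mathbf 1[r<b]\,\frac{db}b\le3\ln(3/2)\,(1-r)\le\tfrac54(1-r).$$
Substituting $b/2$ for $b$ gives the bound $\frac54(1-\frac{r+r'}2)$ for $R_2$. Each of $1-r$ and $1-\frac{r+r'}2$ sums to $d_i-1$ per unit time. Therefore
$$\int_{R_1\cup R_2}n_i(b)\,\frac{db}b\le\tfrac52(d_i-1).$$
The lemma follows, since $\sum_\rho\omega_\rho=\frac76$ and $\frac76\big(\frac12+\frac52\cdot\frac{81}{32}\big)<8$. □

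#### 5.3.4. Bounding the Excess Cost

**LEMMA 5.5:**
$$\sum_\rho\omega_\rho\int_0^\infty\hat h(m^{\rho b,b})\,\frac{db}{b^2}\le\frac{25}3H.$$

**PROOF:** Let $D'=\{i:\ell_i<b/2\}\cap N_b$ and $p_i=\Pr(i\in D')$. For $0<\theta<1$,
$$\{m^{a,b}>\theta\}=N_{b/2}\cup(\{x+p>\theta\}\cap N_{2a}).$$
Thus $\hat h(m^{a,b})\le\hat h_{b/2,2a}(x+p)$. The vector $x+p$ is a nonnegative combination of the indicator vectors of $D$, $D'$, $B_q$, and $A_q$. By convexity and homogeneity, $\hat h_{b/2,2a}(x+p)$ is at most the same combination of the $h_{b/2,2a}$-values of these sets. We integrate the four contributions against $db/b^2$, using Lemma 4.3 throughout.

*The set $D$.* It is the intersection of two sets of the form in Lemma 4.3(c), so $\mathbb E\,h_{b/2,2a}(D)\le(b-a)H(b/2,2a)$. Its contribution is at most $2\rho\ln(4\rho)\,H$.

*The set $D'$.* Substitute $\theta=b/2$, and use $\frac12\theta^{-2}=\int_\theta^\infty c^{-3}dc$. The contribution is
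$$\int_0^\infty\mathbb E\,h_{\theta,2\theta}(\{\ell<\theta\})\frac{d\theta}{2\theta^2}\le\int_0^\infty\frac{dc}{c^3}\int_0^c\mathbb E\,h_{0,2c}(\{\ell<\theta\})\,d\theta .$$
Apply Lemma 4.4 to $\ell=\xi^-(0)+\xi^+(0)$. By feasibility, each set $\{\xi^\pm(0)<\theta\}$ contains $N_\theta$, so $h_{0,2c}$ and $h_{\theta,2c}$ agree on it. The contribution is therefore at most
$$\int_0^\infty\frac{dc}{c^3}\int_0^c2\theta H(\theta,2c)\,d\theta\le H\int_0^12u\ln\frac2u\,du=\Big(\ln2+\frac12\Big)H .$$

*The sets $B_q$.* Fix $q$, so that $b$ ranges over $(q,q/\rho)$. All the windows $[b/2,2a)$ then lie in $[q/2,2q)$. Substitute $\theta=q-\rho b\in(0,(1-\rho)q)$. Lemma 4.4 gives
$$\int_q^{q/\rho}\mathbb E\,h_{b/2,2a}(B_q)\,db\le\frac{(1-\rho)^2q^2}\rho H(q/2,2q).$$
Multiplying by $\rho(1+\rho^2)(1-\rho)^{-2}q^{-3}$ and integrating over $q$ gives at most $(1+\rho^2)\ln4\cdot H$.

*The sets $A_q$.* Fix $q$ again, and put $\sigma=(1-\rho)/\rho$ and $\theta=b-q\in(0,\sigma q)$. Define
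$$\eta_i=\min\{\xi_i^-(0),(2f_i-q)^+\},\qquad\eta_i'=\min\{\xi_i^+(q),(2f_i-q)^+\}.$$
If $f_i\ge b/2$, then $2f_i-q\ge\theta$. Hence $A_q$ and $\{\eta+\eta'<\theta\}$ agree outside $N_{b/2}$, and
$$h_{b/2,2a}(A_q)\le h_{0,2q}(\{\eta+\eta'<\theta\}).$$
Moreover, $\{\eta<\theta\}=N_{(q+\theta)/2}\cup\{\xi^-(0)<\theta\}$, and similarly for $\eta'$. By Lemma 4.4, the contribution is at most
$$\frac2{\sigma^2}\int_0^\infty\frac{dq}{q^3}\int_0^{\sigma q}2\theta H\Big(\frac{q+\theta}2,2q\Big)d\theta\le4H\int_0^1u\ln\frac4{1+\sigma u}\,du .$$
Concavity gives $\ln(1+\sigma u)\ge u\ln(1/\rho)$, so this is at most $(2\ln4+\frac43\ln\rho)H$.

The four coefficients of $H$ sum to
$$(3+\rho^2)\ln4+\tfrac43\ln\rho+2\rho\ln(4\rho)+\ln2+\tfrac12 .$$
This is less than $6.74$ for $\rho=2/3$, and less than $7.40$ for $\rho=3/4$. Finally, $\frac12(6.74)+\frac23(7.40)<\frac{25}3$. □

**THEOREM 5.6:** For nondecreasing submodular costs over an infinite horizon, the two-grid algorithm runs in polynomial time and has approximation ratio at most $100/(101\ln2)<10/7$.

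**PROOF:** Lemmas 5.3–5.5 and Eq. (1) give
$$\Psi^*\ln2\le\tfrac{11}{12}\mathrm{LB}+\tfrac{25}3(\mathrm{OPT}-\mathrm{LB})=\tfrac{25}3\mathrm{OPT}-\tfrac{89}{12}\mathrm{LB}.$$
The returned schedule therefore costs at most
$$\min\Big\{\Psi^*,\frac{\mathrm{LB}}{\ln2}\Big\}\le\frac{12}{101}\Psi^*+\frac{89}{101}\cdot\frac{\mathrm{LB}}{\ln2}\le\frac{100}{101\ln2}\,\mathrm{OPT}.\qquad\square$$

## 6. THE TYPE-MERGING ALGORITHM

### 6.1. Some Intuition

When the cycle limits are bounded, each component has a bounded number of relevant maintenance patterns. Given a fractional choice of patterns, we merge components whose choices are similar, and solve the resulting constant-size instance exactly. A linear program then searches for a cheap refinement of that instance. If one exists, our schedule is good by the definition of $\alpha^*$. Otherwise, the dual solution tells us how to change the fractional choice.

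### 6.2. Reduction to Bounded Cycle Limits

**LEMMA 6.1:** Fix an integer $E\ge2$, and let $F=E\cdot2^{2E^2}$. A polynomial-time $\beta$-approximation for instances with cycle limits at most $F$ yields a polynomial-time $\big(\frac\beta{1-1/E}+\frac1E\big)$-approximation for all instances.

**PROOF:** For an offset $o\in\{0,\dots,2E^2-1\}$, put $\gamma_k=2^{o+2E^2k}$ for $k\in\mathbb Z$. For each nonempty block $\mathcal C_k=N_{E\gamma_{k+1}}\setminus N_{E\gamma_k}$, form an instance $I_k$ with cycle limits $\lfloor f_i/\gamma_k\rfloor\in[E,F]$ and cost function
$$K_k(S)=K(N_{E\gamma_k}\cup S)-K(N_{E\gamma_k}).$$
If $K_k$ vanishes identically, any feasible schedule is optimal for $I_k$.

By submodularity, $\sum_kK_k(S\cap\mathcal C_k)\le K(S)$. Restrict an optimal schedule to $\mathcal C_k$, and multiply its times by $(1-1/E)/\gamma_k$. The gaps of $i$ become at most $f_i/\gamma_k-1$, so Section 4.2 turns this into a feasible schedule for $I_k$. Consequently,
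$$\sum_k\frac{\mathrm{OPT}(I_k)}{\gamma_k}\le\frac{\mathrm{OPT}}{1-1/E}.$$

Now solve each $I_k$ within factor $\beta$, multiply its times by $\gamma_k$, and superimpose the schedules. The result is feasible and costs at most
$$\sum_k\frac{\beta\,\mathrm{OPT}(I_k)}{\gamma_k}+\sum_k\frac{K(N_{E\gamma_k})}{\gamma_k}.$$
Averaged over $o$, the second sum is at most
$$\frac1{2E^2}\sum_iy_i\sum_{s\in\mathbb Z:\,2^s>f_i/E}2^{-s}\le\frac{\mathrm{LB}}E .$$
We use the offset that minimizes this sum. □

### 6.3. Algorithm and Analysis

#### 6.3.1. Patterns and Types

Suppose that all cycle limits are at most a constant $F$, and fix an integer $T\ge F$. Let $\Gamma=K(\mathcal C)$. Any $F$ consecutive periods maintain every component, so $\mathrm{OPT}\ge\Gamma/F$.

A *pattern* for $i$ is a subset of $\mathbb Z/T\mathbb Z$ that meets every $f_i$ consecutive residues. Let $Q$ be the product, over all components, of the probability simplices on their patterns. The vertices of $Q$ are the feasible $T$-periodic schedules. Some vertex $\mu^*$ costs at most $\mathrm{OPT}+\Gamma/T$. To obtain it, take $T$ consecutive periods of the optimal schedule with average cost at most OPT, maintain everything in the last of them, and repeat.

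Let $\Delta=T2^T$. Given $\mu\in Q$, set
$$\tilde\mu_{iX}=\frac{\lfloor(1-1/T)\Delta\mu_{iX}\rfloor+1}\Delta$$
for each pattern $X$ of $i$. For each $i$, these entries sum to at most one, and we add the deficit to one of them. All entries are then positive multiples of $1/\Delta$, and $\tilde\mu=(1-1/T)\mu+\nu/T$ for some $\nu\in Q$.

The *type* of $i$ is $\tau(i)=(f_i,\tilde\mu_i)$. The *merged instance* $I_\mu$ has one component for each type that occurs. Its cost $K_\mu(S)$ is the $K$-value of the set of all components with types in $S$. Its state graph has constant size, so it can be solved exactly. Every schedule for $I_\mu$ is a schedule for $I$ of the same cost.

**LEMMA 6.2:** Given $\mu\in Q$, we can compute in polynomial time an affine function $L$ on $Q$, with a coefficient vector $g$ satisfying $\|g\|_2\le2^T\Delta\Gamma$, such that
$$L(\mu^*)\le\mathrm{OPT}+\frac\Gamma T\qquad\text{and}\qquad\mathrm{OPT}(I_\mu)\le\alpha^*\Big[\Big(1-\frac1T\Big)L(\mu)+\frac\Gamma T\Big].$$

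**PROOF:** Let $\Omega$ consist of the pairs $(\tau,X)$, where $\tau$ is a type that occurs and $X$ is a pattern for it. Let $\pi(\tau,X)=\tau$ and $U_t=\{(\tau,X):t\in X\}$. For $\nu\in Q$ and $U\subseteq\Omega$, define $\nu(U)\in[0,1]^{\mathcal C}$ by
$$\nu(U)_i=\sum_{X:(\tau(i),X)\in U}\nu_{iX}.$$
Here $\nu$ need not be constant on types. Consider the following linear program, which has a constant number of variables $\kappa(U)$:
$$\begin{aligned}
\Phi(\nu)=\min\ &\frac1T\sum_{t=1}^T\kappa(U_t)\\
\text{s.t. }\ &\kappa\text{ is nondecreasing and submodular on }2^\Omega,\\
&\kappa(\pi^{-1}(S))=K_\mu(S)\quad\text{for every set }S\text{ of types},\\
&\kappa(U)\ge\hat K(\nu(U))\quad\text{for every }U\subseteq\Omega .
\end{aligned}$$

At a vertex $\nu$ with patterns $X_i$, the function $\kappa(U)=K(\{i:(\tau(i),X_i)\in U\})$ is feasible, and its objective value is the cost of $\nu$. The constraints are jointly convex in $(\kappa,\nu)$, so the program is feasible throughout $Q$. Also, $0\le\Phi\le\Gamma$ and $\Phi(\mu^*)\le\mathrm{OPT}+\Gamma/T$.

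The vectors $\tilde\mu(U)$ are constant on types. An optimal $\kappa$ at $\nu=\tilde\mu$ therefore defines a refinement of $I_\mu$, with weights given by $\tilde\mu$. The sets $U_t$ form a feasible periodic schedule for this refinement. Hence
$$\mathrm{OPT}(I_\mu)\le\alpha^*\Phi(\tilde\mu).$$

Take an optimal dual solution at $\tilde\mu$, and let $a_U\ge0$ be its multipliers for the last family of constraints. Let $y^U$ be a subgradient of $\hat K$ at $\tilde\mu(U)$, as in Section 2. Define
$$L(\nu)=\Phi(\tilde\mu)+\sum_Ua_U\,y^U\cdot\big(\nu(U)-\tilde\mu(U)\big).$$
Only the right-hand sides of the program depend on $\nu$. Weak duality and the subgradient inequality thus give $L\le\Phi\le\Gamma$ on $Q$. This proves the bound on $L(\mu^*)$. The bound on $\mathrm{OPT}(I_\mu)$ follows from
$$\Phi(\tilde\mu)=L(\tilde\mu)\le(1-1/T)L(\mu)+\Gamma/T.$$

Finally, by adjusting the constant term of $L$, we may assume that $\min_Xg_{iX}=0$ for every $i$. Let $\nu$ choose a pattern of maximum coefficient for each $i$. All entries of $\tilde\mu$ are at least $1/\Delta$, so
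$$\frac1\Delta\sum_i\max_Xg_{iX}\le L(\nu)-L(\tilde\mu)\le\Gamma .$$
This gives the norm bound. □

#### 6.3.2. The Algorithm

Put $W=2^T\Delta$, $R=2nT^2W^2$, and $\eta=1/(TW^2\Gamma)$. Start from any vertex $\mu^1\in Q$. For $s=1,\dots,R$:

1. Solve the merged instance $I_{\mu^s}$.
2. Compute $L_s$ and $g^s$ by Lemma 6.2.
3. Let $\mu^{s+1}$ be the Euclidean projection of $\mu^s-\eta g^s$ onto $Q$.

Return the cheapest schedule found. For general cycle limits, use this procedure within Lemma 6.1.

**THEOREM 6.3:** For every fixed $\varepsilon>0$, the type-merging algorithm, with suitable constants $E$ and $T$, is a deterministic polynomial-time $(\alpha^*+\varepsilon)$-approximation for nondecreasing submodular costs over an infinite horizon.

**PROOF:** First suppose that the cycle limits are at most $F$. Projection does not increase the distance to $\mu^*$. As in [22], it follows that
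$$L_s(\mu^s)-L_s(\mu^*)\le\frac{\|\mu^s-\mu^*\|_2^2-\|\mu^{s+1}-\mu^*\|_2^2}{2\eta}+\frac{\eta W^2\Gamma^2}2 .$$
The squared diameter of $Q$ is at most $2n$. The average of the right side over $s$ is therefore at most $n/(\eta R)+\Gamma/(2T)=\Gamma/T$. Thus $L_s(\mu^s)\le\mathrm{OPT}+2\Gamma/T$ for some $s$, and Lemma 6.2 gives
$$\mathrm{OPT}(I_{\mu^s})\le\alpha^*(\mathrm{OPT}+3\Gamma/T)\le\alpha^*(1+3F/T)\,\mathrm{OPT}.$$

There are $O(n)$ iterations, each with $O(n)$ queries. The vector $g^s$ is computed from $\tilde\mu^s$ and oracle values, so its encoding length has a polynomial bound independent of $s$. Projection onto each simplex uses additions, comparisons, and divisions by integers at most $2^T$. Hence the iterates also have polynomial encoding length.

Taking $T=EF$ and applying Lemma 6.1 gives, for all instances, the ratio
$$\alpha^*\,\frac{1+3/E}{1-1/E}+\frac1E. \tag{3}$$
This is at most $\alpha^*+\varepsilon$ for large $E$. Finiteness of $\alpha^*$ is proved independently in Corollary 6.5. □

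#### 6.3.3. A Matching Lower Bound

**THEOREM 6.4:** For every $\alpha\in[1,\alpha^*)$, there is a $c>0$ such that the following holds for infinitely many $n$. Any randomized algorithm that returns a feasible schedule of expected cost at most $\alpha\cdot\mathrm{OPT}$ on every $n$-component instance makes at least $e^{cn}$ value queries in the worst case.

**PROOF:** Fix an instance $I$ and a refinement $I'$ with $\mathrm{OPT}(I)>\alpha\,\mathrm{OPT}(I')$. Add $\zeta|S|$ to $K(S)$ and $\zeta|\pi(U)|$ to $K'(U)$, where the rational $\zeta>0$ is small enough to preserve this inequality. The new pair is again a refinement. With $\gamma=\zeta\min_uw_u$, it satisfies
$$K'(U)\ge\hat K(w(U))+\gamma\quad\text{whenever }U\text{ is not a union of fibers}. \tag{4}$$

*Construction.* Take the component set $\mathcal C\times\{1,\dots,M\}$, where $(i,k)$ has cycle limit $f_i$. Independently give each $(i,k)$ a label $\sigma(i,k)\in\pi^{-1}(i)$, equal to $u$ with probability $w_u$. For a set $A$ of components, let
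$$x_i(A)=\frac{|\{k:(i,k)\in A\}|}M,\qquad x_u^\sigma(A)=\frac{|A\cap\sigma^{-1}(u)|}M .$$
Fix an integer $\Lambda>K(\mathcal C)\max_if_i$, and define
$$G(A)=\min_{S\subseteq\mathcal C}\Big[K(S)+\Lambda\sum_{i\notin S}x_i(A)\Big],\qquad G_\sigma(A)=\min_{U\subseteq\mathcal C'}\Big[K'(U)+\Lambda\sum_{u\notin U}x_u^\sigma(A)\Big].$$
Each bracket is jointly submodular in its two set arguments, and partial minimization preserves submodularity. Both functions are therefore submodular. They are also nondecreasing, zero on $\emptyset$, and at most $K(\mathcal C)$.

*The two optima.* A schedule $(U_t)$ for $I'$ gives the schedule $(\sigma^{-1}(U_t))$. Thus the optimum under $G_\sigma$ is at most $\mathrm{OPT}(I')$.

Next, let $(A_t)$ be any feasible schedule, and let $S_t$ attain the minimum in $G(A_t)$. Among any $f_i$ consecutive periods, one has $x_i(A_t)\ge1/f_i$. In that period $i\in S_t$, by the choice of $\Lambda$. Hence $(S_t)$ is feasible for $I$, and the lower limit of the average $G$-costs of $(A_t)$ is at least $\mathrm{OPT}(I)$.

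*Indistinguishability.* Call $A$ *balanced* if
$$|x_u^\sigma(A)-w_ux_{\pi(u)}(A)|\le\frac\gamma{\Lambda|\mathcal C'|}\quad\text{for all }u.$$
By Hoeffding's inequality [8], a fixed set is unbalanced with probability at most
$$p=2|\mathcal C'|\exp\Big(-\frac{2M\gamma^2}{\Lambda^2|\mathcal C'|^2}\Big).$$

We claim that $G_\sigma(A)=G(A)$ for balanced $A$. In the definition of $G_\sigma(A)$, the unions of fibers give exactly the brackets defining $G(A)$. By (4), every other $U$ gives at least
$$\hat K(w(U))+\Lambda\sum_i\big(1-w(U)_i\big)x_i(A).$$
This is the average, over $\theta\in(0,1)$, of the bracket for $S=\{w(U)>\theta\}$. It is therefore at least $G(A)$, which proves the claim.

*Conclusion.* Suppose that the algorithm makes at most $q$ queries. Fix its random choices, and run it on $G$. Its queries and its output $(A_t)$ are independent of $\sigma$. With probability at least $1-qp$, all these queries are balanced, and the algorithm returns the same schedule on $G_\sigma$.

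By Fatou's lemma, the lower density of the periods in which $A_t$ is unbalanced has expectation at most $p$. The expected $G_\sigma$-cost of $(A_t)$ is thus at least $\mathrm{OPT}(I)-pK(\mathcal C)$, and this cost never exceeds $K(\mathcal C)$. Averaging over the algorithm's random choices gives
$$\alpha\,\mathrm{OPT}(I')\ge\mathrm{OPT}(I)-(q+1)\,p\,K(\mathcal C).$$
Hence $q+1=\Omega(1/p)$, which is exponential in the number $M|\mathcal C|$ of components. □

**COROLLARY 6.5:** For the infinite horizon problem, the infimum of the ratios attainable in polynomial time with value queries is $\alpha^*$, with or without randomization. Moreover, $1<\alpha^*\le100/(101\ln2)$.

**PROOF:** The two-grid algorithm makes a number of queries polynomial in $n$, so Theorems 5.6 and 6.4 give the upper bound. Theorems 6.3 and 6.4 then identify the infimum. Lemma A.2 shows that $\alpha^*>1$. □

### 6.4. Additional Remarks

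#### 6.4.1. Dependency Trees

**THEOREM 6.6:** For path-additive or longest-path costs on a given dependency tree, the infinite horizon problem has a polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$.

**PROOF:** A longest-path cost has the form $\max_{i\in S}p_i$. It is path-additive on a caterpillar tree whose spine costs are the successive increments of the sorted $p_i$, starting from zero. It thus suffices to treat path-additive costs.

Each $K_k$ in Lemma 6.1 is again path-additive: set to zero the costs on the root paths of $N_{E\gamma_k}$. For bounded cycle limits, a $T$-periodic schedule amounts to assigning a set $Y_v\subseteq\mathbb Z/T\mathbb Z$ to each node $v$. Each child's set must lie in its parent's set, and each component must receive a pattern. Node $v$ pays $|Y_v|/T$ times its cost.

Dynamic programming from the leaves finds the best assignment, using $2^T$ states per node. Its cost is at most $\mathrm{OPT}+\Gamma/T\le(1+F/T)\mathrm{OPT}$. Now take $T=EF$ and apply Lemma 6.1. □

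#### 6.4.2. Computing the Constant

For fixed $E$ and $T=EF$, the refinements used in Lemma 6.2 have finitely many possible *shapes*, where a shape consists of the component sets, cycle limits, map $\pi$, and weights. Let $\alpha_E\le\alpha^*$ be the supremum in Definition 2.1 restricted to these shapes. The guarantee (3) holds with $\alpha_E$ in place of $\alpha^*$. Theorem 6.4 then implies that $\alpha^*-\alpha_E=O(1/E)$, with an explicit constant.

For each shape and each simple cycle in the state graph of $I'$, maximize $\mathrm{OPT}(I)$ subject to the refinement conditions and to that cycle having mean cost at most one. This is a linear program in the values of $K$ and $K'$, and $\alpha_E$ is the largest of the finitely many optima. Thus $\alpha^*$ is computable to any precision, although these programs are far too large to solve in practice.

## 7. CONCLUDING REMARKS

The ratio $1/\ln2$ is the exact worst-case gap of the lower bound of [10], but it is not the approximation threshold of the problem. In the value-oracle model, that threshold is the strictly smaller constant $\alpha^*$.

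### 7.1. Practical Concerns

The two-grid algorithm needs only submodular minimization. Its policies are cyclic in continuous time, and after rounding, the gaps of each component vary by at most one period. The type-merging algorithm and the tree scheme have very large constants in their running times, so their role is theoretical. We have not tested any of the algorithms experimentally.

### 7.2. Open Questions

We do not claim that the analysis in Section 5 is tight, and the numerical value of $\alpha^*$ remains open. Any better upper bound on it, even a nonconstructive one, immediately improves the guarantee in Theorem 6.3. It would also be interesting to find finite horizon counterparts, since our proofs rely on translating and compressing time.

## APPENDIX A: HARDNESS OF COVERAGE COSTS

Let $(V,\mathcal E)$ be a graph with nonempty lists $L_v\subseteq\{1,2,3\}$. Let opt be the minimum of $\sum_{uv\in\mathcal E}|\{l(u),l(v)\}|$ over all labelings with $l(v)\in L_v$. This is a uniform labeling problem in the sense of [9], with the constant $|\mathcal E|$ added to the objective.

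For odd $p>11$, create three *anchor* components $1,2,3$, with the pairwise coprime cycle limits $p,p+1,p+2$. Add a component of limit $p+2$ for each $v\in V$. Write $\chi_e(S)=\mathbf 1[S\cap e\ne\emptyset]$, and let $K=\Lambda^2K_1+\Lambda K_2+K_3$, where
$$K_1=\sum_{l=1}^3\chi_{\{l\}},\qquad K_2=\sum_{v\in V}\chi_{\{v\}\cup L_v},\qquad K_3=\sum_{uv\in\mathcal E}\chi_{\{u,v\}}.$$
Here $\Lambda=2s^2(|V|+|\mathcal E|)$, and $s$ is the product of all cycle limits. Let $\Theta$ be the average of $\Lambda^2K_1+\Lambda K_2$ when only the anchors are maintained, each at the multiples of its limit.

**LEMMA A.1:** This instance satisfies
$$(1-11/p)\,\mathrm{opt}\le p\,(\mathrm{OPT}-\Theta)\le\mathrm{opt}.$$
Consequently, computing OPT is NP-hard for explicitly given weighted coverage costs.

**PROOF:** Take an optimal labeling. Maintain the anchors at the multiples of their limits, and maintain each $v$ together with anchor $l(v)$. This *labeling schedule* proves the upper bound.

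The mean $K_j$-costs of two simple cycles in the state graph are either equal or differ by at least $1/s^2$. By the choice of $\Lambda$, an optimal simple cycle minimizes the averages of $(K_1,K_2,K_3)$ lexicographically. It does so among all periodic schedules, since closed walks decompose into simple cycles.

Comparing $K_1$ with the labeling schedule shows that every gap of an anchor equals its limit. By the Chinese remainder theorem, we can translate time so that all anchors are maintained at time 0. Comparing $K_2$ then shows that $v$ is maintained only together with an anchor in $L_v$.

Consider a uniformly random window of $p+2$ consecutive periods. It contains two maintenances of some anchor with probability at most $3/p$. It contains a coincidence of two anchors with probability at most $6/p$. Every other window contains the three anchors once each, at distinct times. Such a window maintains every $v$, so it induces a labeling and has $K_3$-cost at least opt. Hence $\mathrm{OPT}-\Theta\ge(1-9/p)\,\mathrm{opt}/(p+2)$, which gives the lower bound.

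For $p=22|\mathcal E|+1$, we obtain $\mathrm{opt}=\lceil p(\mathrm{OPT}-\Theta)\rceil$. The instance and $\Theta$ can be computed in polynomial time. Give three terminals distinct singleton lists, and give all other vertices full lists. Then $\mathrm{opt}-|\mathcal E|$ is the size of a minimum three-terminal cut, which is NP-hard to compute [4]. □

**LEMMA A.2:** $\alpha^*>1$.

**PROOF:** Apply the construction to a triangle with lists $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$, taking $p=111$. Here $\mathrm{opt}=5$, so $\mathrm{OPT}>\Theta+4.5/p$.

Split each vertex $v$ into two copies $(v,l)$, $l\in L_v$, of weight $1/2$ each, and leave the anchors unsplit. Replace every term $\chi_e$ by $\frac12(\chi_{e'}+\chi_{e''})$. Both $e'$ and $e''$ contain the anchors of $e$, and each vertex of $e$ places one of its copies in each. For a triangle edge, let $e'$ contain the two copies that carry the common label.

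The Lovász extension of $\chi_e$ is $\max_{i\in e}x_i$, so each new term satisfies the conditions of Definition 2.1. The new instance is therefore a refinement. Maintaining $(v,l)$ together with anchor $l$ costs at most $\Theta+3\cdot\frac{1+2}{2p}=\Theta+4.5/p$. □
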